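# A Characterization of the Multi-Marginal Optimal Transports that Define a Generalized Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport turns a metric on points into a metric on distributions. For multi-marginal optimal transport (MMOT) with $n\ge3$ marginals the analogous statement is false, and only particular costs are known to give a generalized metric. We determine how far this list can be extended. We begin with two negative results. First, we compute exactly the triangle constant that MMOT inherits from a cost with constant $C$. It is positive if and only if $C>n-2$, and it never reaches $1$. Second, deciding whether a given cost yields a generalized metric is coNP-hard. We then characterize the admissible costs up to constant factors. If MMOT has a triangle constant larger than $n-k-1$, where $k\ge2$, then its cost is determined by $k$ points at a time, and this is sharp. Moreover, MMOT satisfies a generalized triangle inequality on the $n$-fold product space if and only if the cost is comparable to $\sum_{i<j}\Delta(x_i,x_j)^\beta$ for a metric $\Delta$ and some $\beta\ge1$. Hence every sufficient condition made of linear inequalities admits only essentially pairwise costs.

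## 1 Introduction

Let $\mathbf p^1,\dots,\mathbf p^n$ be distributions on a set $\Omega$, let $d:\Omega^n\to\mathbb R^{\ge0}$, and let $\ell\ge1$. The *multi-marginal optimal transport* (MMOT) problem [2] is

$$\mathcal W_d(\mathbf p^1,\dots,\mathbf p^n)=\min\big(\mathbb E\,d(X_1,\dots,X_n)^\ell\big)^{1/\ell},\tag{1}$$

where the minimum is over all couplings with $X_i\sim\mathbf p^i$. For $n=2$, the function $\mathcal W_d$ is a metric exactly when $d$ is, and it is then the Wasserstein distance.

For $n\ge3$, the triangle inequality is replaced by the *generalized triangle inequality* [3],

$$C\,d(x_1,\dots,x_n)\le\sum_{i=1}^n d(x_1,\dots,x_{i-1},z,x_{i+1},\dots,x_n).\tag{2}$$

Mi, Sheikholeslami and Bento [1] explain why one wants $\mathcal W_d$ to satisfy (2): it supports clustering, pruning and diameter estimation based on multi-way distances. They show that (2) with $C=1$ does not pass from $d$ to $\mathcal W_d$. They also prove that pairwise MMOT, whose cost for $\ell=1$ is a sum of pairwise distances, is a generalized metric. They ask for the most general sufficient conditions, and for necessary ones. Three examples show what is at stake.

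**Example 1:** Given a metric $\Delta$, the costs $\sum_{i<j}\Delta(x_i,x_j)$, $\max_{i<j}\Delta(x_i,x_j)$ and $\inf_z\sum_i\Delta(x_i,z)$ all give generalized metrics (Remark 2). Each of these MMOTs is within a constant factor of a sum of ordinary Wasserstein distances.

**Example 2:** The volume of the simplex spanned by $n$ points satisfies (2), and it records information that no single pair of points has. One would like a cost of this kind whose MMOT satisfies (2), even with a poor constant. We show that volume admits no positive constant at all.

**Example 3:** On the real line, take $d=\sum_{i<j}(e^{|x_i-x_j|}-1)$ and $\ell=1$. The quantile coupling is optimal for all pairs at once. So $\mathcal W_d$ is a sum over pairs, and it satisfies (2) with $C=n-2$. This is an accident of one dimension: we show that the same cost, summed over the coordinates of $\mathbb R^n$, admits no positive constant.

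In this paper we prove that, up to constant factors and powers, Example 1 is the only example that survives taking products (Theorem 4). This identifies the weakest sufficient condition that can be written with linear inequalities (Corollary 1). Without products, we prove a sharp trade-off between the constant in (2) and the number of points on which the cost can jointly depend (Theorem 3). We also find exactly how much of (2) passes from $d$ to $\mathcal W_d$ (Theorem 1).

Earlier work treats specific costs: pairwise and barycenter MMOT in [1], and one-dimensional and sliced MMOT in [5]. The papers [6, 7] compare pairwise MMOT with two-marginal transport. Constants in (2) for functions of points are studied in [3, 4]. The idea that a large constant lets one drop summands from (2) comes from the partial simplex inequalities of [4], and the use of cycles as obstructions to gluing goes back to Vorob'ev [8]. To our knowledge, the only necessary condition known so far was that $d$ itself satisfy (2).

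Section 2 fixes notation. Section 3 gives the two negative results and then the characterization. Section 4 shows two key ideas for $n=3$. Complete proofs are in the appendices.

## 2 Definitions and setup

Throughout, $n\ge3$, $\Omega$ is any set, and distributions have finite support.

**Lists.** The *support* $\operatorname{supp}t$ of a tuple $t$ is the set of its entries. A list of $n+1$ objects has $n+1$ *faces*, each obtained by deleting one entry. Given distributions $\mathbf p^1,\dots,\mathbf p^n,\mathbf q$, we write $\mathcal W$ for (1), and $\mathcal W^{\setminus i}$ for the same quantity with $\mathbf q$ in place of $\mathbf p^i$. We write $F\asymp G$ if $G/K\le F\le KG$ for some constant $K$.

**Definition 1 (Cost).** A *cost* is a symmetric function $d:\Omega^n\to\mathbb R^{\ge0}$ that vanishes on constant tuples. It is *definite* if it vanishes nowhere else.

**Definition 2 (Generalized metric).** A cost *has constant $C$* if it satisfies (2). An *$(n,C)$-metric* is a definite cost with constant $C$. An *$n$-metric* is an $(n,1)$-metric.

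These definitions also apply to $\mathcal W_d$, which is a cost on distributions and is definite whenever $d$ is. The list $(x,z,\dots,z)$ shows that an $(n,C)$-metric on two or more points has $C\le n-1$. If the faces of a list have costs $v_1,\dots,v_{n+1}$ with maximum $M$, then (2) is equivalent to

$$\sum_{i=1}^{n+1}(M-v_i)\le(n-C)M.\tag{3}$$

**Definition 3 (Product cost).** The cost $d^{\oplus N}$ on $\Omega^N$ applies $d$ to each of the $N$ coordinates and adds the results.

**Definition 4 (Cost of a set).** For $1\le|S|\le n$, let $\rho(S)=\inf\{d(t):S\subseteq\operatorname{supp}t\}$. We abbreviate $\rho(\{x,y\})$ to $\rho(x,y)$.

## 3 Main results

### 3.1 No constant for the cost guarantees that MMOT is an $n$-metric

Let $\Phi_n(C)\ge0$ be the largest number such that $\mathcal W_d$ has constant $\Phi_n(C)$ for every $(n,C)$-metric $d$.

**Theorem 1.** *Let $\ell\ge1$. If $0<C\le n-2$, then $\Phi_n(C)=0$. If $n-2<C\le n-1$, put $\tau=n-C$ and*

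$$a_h=\prod_{i=2}^h\frac{i}{i-\tau},\qquad u_0=a_{n-1},\qquad u_j=\frac{j\,u_{j-1}+a_{n-j}}{j+1-\tau}\quad(1\le j\le n-2).$$

*Then $\Phi_n(C)=n/u_{n-2}$.*

*Proof.* See Appendix B. ∎

For example, $\Phi_3(C)=\frac34(C-1)^2$ for $1\le C\le2$. Under the strongest possible hypothesis,

$$\Phi_n(n-1)=\frac{n}{1+n\sum_{j=1}^{n-2}1/j}<1.$$

### 3.2 Recognizing the costs whose MMOT is an $n$-metric is hard

For two marginals it is enough to inspect three points at a time. No comparably simple test exists for three marginals, unless P = NP.

**Theorem 2.** *Let $n=3$ and $\ell=1$. Given the table of a definite rational cost $d$ on a finite set, it is coNP-hard to decide whether $\mathcal W_d$ is a $3$-metric.*

*Proof.* See Appendix C. ∎

We therefore look for a characterization up to constant factors.

### 3.3 The MMOTs that are generalized metrics

The first result holds for every cost on every set.

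**Theorem 3.** *Let $2\le k\le n-1$, and suppose that $\mathcal W_d$ has a constant $C>n-k-1$. There is $K$, depending only on $n$, $k$ and $C$, such that every $t\in\Omega^n$ satisfies*

$$\max_{S\subseteq\operatorname{supp}t,\ |S|\le k}\rho(S)\ \le\ d(t)\ \le\ K\max_{S\subseteq\operatorname{supp}t,\ |S|\le k}\rho(S).\tag{4}$$

*The conclusion can fail when $C=n-k-1$.*

*Proof.* See Appendix D. ∎

**Remark 1.** With $k=n-1$, any positive constant forces $d$ to be determined, up to a factor, by $n-1$ points at a time. This settles Example 2, where the right side of (4) vanishes. For $n=3$, any positive constant forces $d\asymp\sum_{i<j}\rho(x_i,x_j)$.

The next theorem is our main result.

**Theorem 4.** *For a definite cost $d$ and any $\ell\ge1$, the following are equivalent.*

*(a) $\mathcal W_{d^{\oplus n}}$ has a positive constant.*

*(b) For some $K\ge1$, all points satisfy the* exchange inequality

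$$d(y,x_2,\dots,x_n)\le K\big(d(z,x_2,\dots,x_n)+d(y,z,w_3,\dots,w_n)\big).\tag{5}$$

*(c) $d\asymp\sum_{i<j}\Delta(x_i,x_j)^\beta$ for some metric $\Delta$ on $\Omega$ and some $\beta\ge1$.*

*(d) For some $\alpha\in(0,1]$, the cost $d^\alpha$ is an $(n,C)$-metric with $C>n-2$.*

*(e) For some $\alpha\in(0,1]$, $(\mathcal W_{d^{\oplus N}})^\alpha$ is an $n$-metric for every $N$.*

*In this case, if $W_{\beta\ell}$ is the Wasserstein distance of order $\beta\ell$ for $\Delta$, then*

$$\mathcal W_d(\mathbf p^1,\dots,\mathbf p^n)\asymp\sum_{i<j}W_{\beta\ell}(\mathbf p^i,\mathbf p^j)^\beta.\tag{6}$$

*The constants in each statement can be chosen to depend only on $n$ and on the constants in any one of (a)–(e).*

*Proof.* See Appendix E. ∎

**Remark 2.** The proof shows that (5) gives $\mathcal W_d$ the constant $n/(2K)$. The costs in Example 1 have $K=1$ by the triangle inequality. Inequality (5) is akin to the triangle axioms for diversities [9] and G-metrics [10]. What is new is its necessity.

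Example 3 violates (5), so the product in (a) cannot be removed. However, the product is harmless when one looks for general sufficient conditions. Call *linear axiom* a homogeneous linear inequality among finitely many values of $d$, required for all choices of the points involved. Examples are (2), (5) and monotonicity conditions.

**Corollary 1.** *Suppose that every definite cost obeying a given set of linear axioms has an MMOT with some positive constant. Then every such cost satisfies (b), (c) and (6).*

*Proof.* If $d$ obeys the axioms, so does $d^{\oplus n}$, by summing over coordinates. Hence (a) holds. ∎

In Euclidean space, symmetry can take the place of the product.

**Theorem 5.** *Let $d$ be a definite cost on $\mathbb R^m$, $m\ge2$, that is invariant under rigid motions. If $\mathcal W_d$ has a constant $C>n-3$, then*

$$d\asymp\varphi\big(\max_{i<j}|x_i-x_j|\big)$$

*for a nondecreasing $\varphi$ such that $\varphi(2r)\le K\varphi(r)$ for some $K$ and all $r$. Costs of this form satisfy (a)–(e). In particular, for $n=3$, $\mathcal W_d$ has a positive constant if and only if $d$ has this form.*

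*Proof.* See Appendix F. ∎

## 4 Proof of two key steps for $n=3$ and $\ell=1$

To prove necessity, we choose distributions for which every $\mathcal W^{\setminus i}$ uses only tuples known to be cheap, while $\mathcal W$ must use a new tuple. Then (2) makes the new tuple cheap too.

**Triples are controlled by pairs.** Let $r$ be the largest cost of a triple that uses at most two of the points $x_1,x_2,x_3$. Take $\mathbf p^i=\frac56\delta_{x_i}+\frac16\delta_{x_{i+1}}$, with indices modulo $3$, and let $\mathbf q$ be uniform on the three points. The triples

$$(x_1,x_2,x_1),\quad(x_1,x_2,x_2),\quad(x_2,x_2,x_3),\quad(x_1,x_3,x_3),$$

with probabilities $\frac13,\frac13,\frac16,\frac16$, couple $\mathbf p^1,\mathbf p^2,\mathbf q$. By cyclic symmetry, $\mathcal W^{\setminus i}\le r$ for all $i$. Every coupling of $\mathbf p^1,\mathbf p^2,\mathbf p^3$ gives $(x_1,x_2,x_3)$ probability at least $\frac12$. So if $\mathcal W_d$ has constant $C$, then $d(x_1,x_2,x_3)\le6r/C$.

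**Products force a triangle inequality.** Now let $r$ be the largest cost of a triple supported in $\{x,s\}$ or in $\{y,s\}$. On $\Omega^3$, let $\mathbf q=\delta_{(s,s,s)}$, and let $\mathbf p^1,\mathbf p^2,\mathbf p^3$ be uniform on

$$\{(x,s,y),(s,s,s)\},\qquad\{(s,x,s),(y,s,s)\},\qquad\{(s,s,x),(s,y,s)\}.$$

Any two of them can be coupled so that $x$ and $y$ never share a coordinate. When all three are coupled and $X_1=(x,s,y)$, some coordinate holds $x$, $y$ and $s$. So if $\mathcal W_{d^{\oplus3}}$ has constant $C$, then $d(x,y,s)\le18r/C$.

The main remaining step is to show that a cheap tuple stays cheap when one entry is overwritten by another. This is Lemma 4, whose test distributions come from a dual potential.

## 5 Discussion and future work

A generalized triangle inequality limits how much multi-way information an MMOT can carry. If the inequality must survive products, then by (6) the value of the MMOT is determined, up to a constant factor, by ordinary Wasserstein distances. This statement concerns values only, and a joint coupling can still be useful in itself.

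Two questions remain open. The constants in Theorems 3–5 come from a finiteness argument, and we do not know their true order. We also do not know whether, for $n\ge4$, the hypothesis $C>n-3$ in Theorem 5 can be weakened to $C>0$.

## Appendix A Useful lemmas

**Lemma 1 (Gluing).** *Two couplings with a common marginal can be realized on one probability space so that the corresponding entries agree.*

*Proof.* Sample the common entry, and then sample each coupling conditionally on it. ∎

**Lemma 2 (Frink; see [11, Theorem 1.2]).** *Let $f:\Omega^2\to\mathbb R^{\ge0}$ be symmetric, vanish exactly on the diagonal, and satisfy $f(x,y)\le2\max\{f(x,z),f(z,y)\}$. Then $f/4\le\Delta\le f$ for some metric $\Delta$.*

## Appendix B Proof of Theorem 1

Assume first that $1\le\tau<2$. We write $z^h$ for $h$ copies of $z$. Note that $a_1=1$.

### B.1 Lower bound on $\Phi_n(C)$

Let $d$ be an $(n,C)$-metric. Fix a tuple $e$ and an entry $z$ of it. For $1\le h\le n-1$, let $M_h$ be the largest value of $d(z^h,S)$, where $S$ is a sublist of $n-h$ of the other entries of $e$. Then $M_1=d(e)$.

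For $h\ge2$, apply (2) to a maximizer, inserting an entry of $e$ that it does not use. This gives $(n-\tau)M_h\le hM_{h-1}+(n-h)M_h$. Therefore

$$M_h\le a_h\,d(e).\tag{7}$$

Now let $e=(z,x_1,\dots,x_{n-2},w)$ and $e'=(z,y,\dots)$. Let $U_j$ be the largest value of $d(z^{n-1-j},S,y)$ over sublists $S$ of $(x_1,\dots,x_{n-2})$ of length $j$. By (7), $U_0\le a_{n-1}d(e')$. For $j\ge1$, apply (2) to a maximizer, inserting $z$, and use (7):

$$(n-\tau)U_j\le(n-1-j)U_j+jU_{j-1}+a_{n-j}d(e).$$

This is the recursion that defines $u_j$. Hence there are $A,B\ge0$, depending only on $n$ and $\tau$, such that $A+B=u_{n-2}$ and

$$d(z,x_1,\dots,x_{n-2},y)\le A\,d(e)+B\,d(e').\tag{8}$$

For distinct $i,j,k$, glue optimal couplings for $\mathcal W^{\setminus i}$ and $\mathcal W^{\setminus j}$ along $\mathbf p^k$. Take $X_i$ from the second coupling and all other $X_l$ from the first. By (8) and Minkowski's inequality, $\mathcal W\le A\mathcal W^{\setminus i}+B\mathcal W^{\setminus j}$. Summing over $i$, with $j=i+1$ modulo $n$, gives $n\mathcal W\le u_{n-2}\sum_i\mathcal W^{\setminus i}$.

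### B.2 Upper bound on $\Phi_n(C)$

Take a prime $P>n$ and let $\Omega=\{0,\dots,n\}\times\mathbb Z_P$. For $1\le i\le n$ and $v\in\mathbb Z_P$, define the *block*

$$B_{i,v}=\{(j,v+ij):0\le j\le n,\ j\ne i\}.$$

Two blocks share at most one point. Call a list *flat* if its support lies in a block. Its *height* $h$ is the largest multiplicity of an entry. Define

$$d(t)=\begin{cases}0&\text{if }h=n,\\ a_h&\text{if }h<n\text{ and }t\text{ is flat},\\ u_{n-1-h}&\text{otherwise.}\end{cases}$$

Since $\tau\ge1$, we have $1=a_1\le\dots\le a_{n-1}=u_0\le\dots\le u_{n-2}$.

We check (3) for a list of $n+1$ points of height $h$. Two flat faces of a non-flat list lie in different blocks, so their $n-1$ common entries coincide. Thus a non-flat list with $h<n$ has at most one flat face, unless it is $(z^{n-1},x,y)$ with $x,y,z$ distinct. There are four cases.

1. *$h\ge n$.* All faces but at most one have cost $M$, and (3) holds because $\tau\ge1$.
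2. *$h<n$, and at least two points have multiplicity $h$.* All faces have height $h$. Either all are flat or at most one is. Again all but at most one have cost $M$.
3. *$h<n$, exactly one point has multiplicity $h$, and the list is flat.* Then $h$ faces cost $a_{h-1}$ and the others cost $a_h$. We have $h(a_h-a_{h-1})=\tau a_h$.
4. *As in case 3, but the list is not flat.* Put $j=n-h$. The $h$ faces of height $h-1$ are not flat and cost $u_j$. Each of the other $j+1$ faces costs $u_{j-1}$ or $a_{n-j}$. If $j\ge2$, at most one of them is flat. If $j=1$, the two values agree. So the left side of (3) is at most $(j+1)u_j-ju_{j-1}-a_{n-j}=\tau u_j$.

Hence $d$ is an $(n,C)$-metric. Let $\mathbf p^j$ be uniform on $\{j\}\times\mathbb Z_P$, and let $\mathbf q$ be uniform on $\{0\}\times\mathbb Z_P$. Choosing $B_{i,v}$ with $v$ uniform shows that $\mathcal W^{\setminus i}\le1$. Every tuple in a coupling of $\mathbf p^1,\dots,\mathbf p^n$ has height $1$ and is not flat, so $\mathcal W=u_{n-2}$. Thus $\Phi_n(C)\le n/u_{n-2}$.

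Finally, $\Phi_n$ is nondecreasing, and $u_{n-2}\ge2/(2-\tau)\to\infty$ as $\tau\uparrow2$. So $\Phi_n(C)=0$ for $C\le n-2$. ∎

## Appendix C Proof of Theorem 2

We adapt the forbidden-pairs encoding of 3SAT [12]. Given a formula with $m\ge3$ clauses, arrange $m$ *hubs* in a ring. For each literal of clause $i$, join hubs $i$ and $i+1$ by a new path of length $3$. The resulting graph $G$ has no triangles. Two distinct paths *conflict* if they belong to the same clause or carry opposite literals.

Add a point $o$ adjacent to every vertex. For $L\ge3$, define $d_L(t)$ to be

- $0$ if $t$ is constant;
- $1$ if $t$ is not constant and its support is a clique;
- $5/2$ if $t$ consists of a hub and one inner vertex from each of two conflicting paths;
- $L$ otherwise.

**Satisfiable formulas.** Choosing one true literal in each clause gives a cycle of length $3m$ without conflicts. Color it periodically with $1,2,3$. Let $\mathbf p^i$ be uniform on color $i$, and let $\mathbf q=\delta_o$. Then $\mathcal W^{\setminus i}=1$ and $\mathcal W=L$. So $\mathcal W_{d_L}$ is not a $3$-metric for any $L>3$.

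**Unsatisfiable formulas.** Take $L=3$, and extend $\mathcal W$ homogeneously to nonnegative measures of equal mass. It is sublinear. Consider the polyhedron of triples $(\pi_1,\pi_2,\pi_3)$ of nonnegative measures, one for each face containing $\mathbf q$, with matching marginals and total cost at most $1$. Let $R$ be the supremum of $\mathcal W$ on this polyhedron. Recession directions are supported on constant tuples and have $\mathcal W=0$. Hence $R$ is attained at a vertex, and it is a rational number of polynomial bit length. We claim that $R<1$.

Inspection of the four values shows that

$$d_3(z,x,y)\le\tfrac32\big(d_3(z,x,w)+d_3(z,y,w')\big),\tag{9}$$

with equality only if the two costs on the right are both $0$ or both $1$. Glue each pair $\pi_i,\pi_j$ along the remaining marginal $\mathbf p^k$, and average (9) over the three pairs. This gives $R\le1$.

Suppose that $R=1$. At a maximizer, (9) is then an equality almost everywhere in all three gluings. So the nonconstant parts of the $\pi_i$ are supported on cliques, have matching marginals $\tilde{\mathbf p}^k$, and have mass $1/3$ each. The remainder $\mathbf p^k-\tilde{\mathbf p}^k$ does not depend on $k$. Sublinearity gives $\mathcal W_{d_3}(\tilde{\mathbf p}^1,\tilde{\mathbf p}^2,\tilde{\mathbf p}^3)\ge1$. Let $S_k$ be the support of $\tilde{\mathbf p}^k$. The independent coupling now shows that every triple in $S_1\times S_2\times S_3$ costs $3$.

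Each point of $S_k$ is equal or adjacent to a point in each of the other two sets. It follows that the sets are disjoint and avoid $o$, since otherwise some triple in their product would cost at most $1$. Following adjacent points through $S_1,S_2,S_3,S_1,\dots$ until a vertex repeats gives a cycle of $G$.

All hubs of this cycle lie in one set $S_k$, and each of its paths has an inner vertex in each of the other two. A conflict would therefore give a triple of cost $5/2$ in the product. So the cycle has no conflict. It must then go around the ring, and it yields a satisfying assignment. This contradiction proves the claim.

By the bound on the bit length, $R\le1-\eta$ for a computable $\eta=2^{-\mathrm{poly}(m)}$. Put $L=3(1+\eta)$. Since $d_3\le d_L\le(1+\eta)d_3$ and $(1+\eta)(1-\eta)<1$, the function $\mathcal W_{d_L}$ is a $3$-metric. For this $L$, it is thus a $3$-metric exactly when the formula is unsatisfiable. ∎

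## Appendix D Proof of Theorem 3

### D.1 Reduction to closed relations

A *relation* on a finite set $Y$ is a set $Z\subseteq Y^n$ that contains the constant tuples and is invariant under permuting entries. A list of $n$ distributions on $Y$ is *feasible* if it has a coupling supported in $Z$.

We call $Z$ *$k$-closed* if, whenever $k+1$ faces of a list of $n+1$ distributions are feasible, all its faces are. We call it *closed* if it is $(n-1)$-closed. For $k\le n-1$, a $k$-closed relation is closed. The relation $Z^{(N)}$ on $Y^N$ consists of the tuples that belong to $Z$ in every coordinate.

**Lemma 3.** *Suppose that $\mathcal W_{d^{\oplus N}}$ has a constant $C>n-k-1$. For each $s$ there is $K=K(n,k,N,s,C)$ with the following property. If $Y\subseteq\Omega$, $|Y|\le s$ and $r\ge0$, then for some $r'\in[r,Kr]$ the relation $Z_{r'}=\{t\in Y^n:d(t)\le r'\}$ has a $k$-closed power $Z_{r'}^{(N)}$.*

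*Proof.* Up to relabeling, there are finitely many relations $Z$ on at most $s$ points. For each one whose power is not $k$-closed, fix a list of distributions that shows this, and an infeasible face of the list. By compactness, every coupling of that face puts mass at least $\gamma>0$ outside $Z^{(N)}$. One $\gamma=\gamma(n,k,N,s)\le1$ serves for all these relations.

Suppose that $Z_r^{(N)}$ is not $k$-closed, and let $r^+$ be the smallest value of $d$ on $Y^n\setminus Z_r$. In the fixed list, $k+1$ faces have MMOT at most $Nr$. The largest value is $M\ge\gamma^{1/\ell}r^+\ge\gamma r^+$. By (3), $(k+1)(M-Nr)\le(n-C)M$. Hence

$$r^+\le\frac{(k+1)N}{\gamma\,(C-n+k+1)}\,r.$$

Replace $r$ by $r^+$ and repeat. The relation grows at each step, so there are at most $s^n$ steps. ∎

### D.2 Structure of closed relations

**Lemma 4.** *If $Z$ is closed, $t\in Z$ and $\operatorname{supp}t'\subseteq\operatorname{supp}t$, then $t'\in Z$.*

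*Proof.* Write $\operatorname{emp}(t)$ for the empirical distribution of a tuple. We use the following observation.

(∗) If $t$ contains distinct points $x$ and $y$, and $\theta_1,\theta_2,\dots$ are small numbers with sum zero, then some distribution on the permutations of $t$ has marginals $\operatorname{emp}(t)+\theta_i(\delta_y-\delta_x)$.

To see this, start from the uniform distribution and move mass between permutations that differ by swapping an $x$ with a $y$.

For $B\in Y^j$ with $0\le j\le n-2$, put $m=n-j$ and $L(B)=\{t\in Y^m:(B,t)\in Z\}$. Let $V(B)$ be the set of points that occur in tuples of $L(B)$. We claim that

$$(y,\dots,y)\in L(B)\quad\text{for every }y\in V(B).\tag{10}$$

For $j=n-2$, this says that any entry of a tuple in $Z$ can be overwritten by another entry, which implies the lemma.

We prove (10) by induction on $j$. It holds for $j=0$ because $Z$ contains the constant tuples. Let $j\ge1$, write $V=V(B)$, and suppose that (10) fails for $y\in V$.

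Let $B'$ be obtained from $B$ by deleting any entry $b$. Then $V\cup\{b\}\subseteq V(B')$. By induction, $L(B')$ contains the constant tuple at each point of $V\cup\{b\}$. In particular $(B,b,\dots,b)\in Z$, so $b\in V$.

Define $g:V\to\mathbb R$ by $g(y)=1$ and $g=-m$ elsewhere. Since $(y,\dots,y)\notin L(B)$,

$$\sum_{i=1}^m g(t_i)\le0\quad\text{for all }t\in L(B).\tag{11}$$

Raise the values of $g$ one at a time, each as far as (11) permits. Afterwards every point of $V$ occurs in a *tight* tuple, meaning one with equality in (11). Let $\mathbf w$ be the average of $\operatorname{emp}(t)$ over the tight tuples. Its support is $V$, and $\int g\,\mathrm d\mathbf w=0$.

Fix a tight tuple $t^*$ that contains $y$. Since $g(y)>0$, it also contains a point $x$ with $g(x)<0$. For small $\eta>0$, put

$$\mathbf p=\mathbf w+\eta(\delta_y-\delta_x),\qquad\mathbf q=\mathbf w-(m-1)\eta(\delta_y-\delta_x).$$

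Consider the list formed by the $j$ point masses at the entries of $B$, then $m$ copies of $\mathbf p$, and $\mathbf q$.

*Deleting a copy of $\mathbf p$ gives a feasible face.* Take a uniformly random tight tuple and permute it uniformly. Then perturb the contribution of $t^*$ by (∗). This is possible because the required perturbations sum to zero.

*Deleting $\delta_b$ gives a feasible face.* We must couple $m$ copies of $\mathbf p$ and one of $\mathbf q$ inside $L(B')$. Let $\theta=\frac12\min_V\mathbf w$. For small $\eta$, the mean of these $m+1$ distributions can be written as $\theta\operatorname{emp}(b,t^*)+(1-\theta)\mathbf w'$, where $\mathbf w'$ is a distribution on $V$. Here we use that $b\in V$. With probability $1-\theta$, take a constant tuple distributed as $\mathbf w'$. With probability $\theta$, take a permutation of $(b,t^*)$, chosen by (∗) so as to produce the deviations from the mean.

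Since $Z$ is closed, deleting $\mathbf q$ also gives a feasible face. Then (11) implies $\int g\,\mathrm d\mathbf p\le0$. But $\int g\,\mathrm d\mathbf p=\eta(g(y)-g(x))>0$, a contradiction. ∎

For closed $Z$, call a set *allowed* if it is the support of a tuple in $Z$. By Lemma 4, nonempty subsets of allowed sets are allowed, and a tuple lies in $Z$ exactly when its support is allowed.

**Lemma 5.** *Let $Z$ be $k$-closed, with $2\le k\le n-1$, and let $1\le|T|\le n$. If all nonempty subsets of $T$ with at most $k$ points are allowed, then $T$ is allowed.*

*Proof.* Let $T=\{x_1,\dots,x_h\}$ be a minimal counterexample, so that $3\le k+1\le h\le n$. Put $\eta=1/(h(h-1))$ and $\mathbf p^i=(1-\eta)\delta_{x_i}+\eta\delta_{x_{i+1}}$, with indices modulo $h$. Complete the list with $n+1-h$ copies of the uniform distribution $\mathbf q$ on $T$.

The face without $\mathbf p^i$ is feasible. Give all copies of $\mathbf q$ the same value $Q$, and set $X_j=x_j$ for $j\ne i$. If $Q=x_i$, choose one $j\ne i$ uniformly and change $X_j$ to $x_{j+1}$. The marginals are correct, and some point of $T$ is always missing.

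So $h\ge k+1$ faces are feasible, and hence all are. In a coupling that includes $\mathbf p^1,\dots,\mathbf p^h$, all of $T$ appears with probability at least $1-h\eta>0$. Therefore $T$ is allowed. ∎

### D.3 Proof of (4)

The left inequality holds by the definition of $\rho$. For the right one, let $r$ exceed the maximum in (4). For each set $S$ in that maximum, choose a tuple of cost at most $r$ whose support contains $S$. Let $Y$ be the union of these supports, so that $|Y|\le n2^n$.

Lemma 3 with $N=1$ gives a $k$-closed relation $Z_{r'}$ with $r\le r'\le Kr$. Every such $S$ is allowed by Lemma 4. So $\operatorname{supp}t$ is allowed by Lemma 5, and $d(t)\le Kr$. Now let $r$ decrease to the maximum.

### D.4 Sharpness

Let $|\Omega|=k+1$. Let $d(t)=1$ if $\operatorname{supp}t=\Omega$, and $d(t)=0$ otherwise. Then (4) fails. With $m_x=\max_i\mathbf p^i(x)$, we claim that

$$\mathcal W^\ell=\Big(\sum_x m_x-k\Big)_+.\tag{12}$$

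The lower bound holds because $d(t)\ge|\operatorname{supp}t|-k$ and each $x$ appears with probability at least $m_x$.

For the upper bound, choose $w_x\in[0,1-m_x]$ with sum $\min\{1,\sum_x(1-m_x)\}$. Let the random set $F$ equal $\Omega\setminus\{x\}$ with probability $w_x$, and $\Omega$ with the remaining probability. Then $\mathbf p^i(A)\le\mathbb P(F\cap A\ne\emptyset)$ for every $A\subseteq\Omega$. By Hall's theorem, each $X_i\sim\mathbf p^i$ can be drawn inside $F$. The probability that $F=\Omega$ is the right side of (12).

At most $k+1$ marginals are needed to attain all the maxima $m_x$. Replacing any other marginal does not decrease (12). So $\mathcal W_d$ has constant $n-k-1$. ∎

## Appendix E Proof of Theorem 4

**Lemma 6.** *If $Z^{(n)}$ is closed, then $Z$ is closed. If moreover $1\le|S|\le n-2$ and both $S\cup\{x\}$ and $S\cup\{y\}$ are allowed, then $S\cup\{x,y\}$ is allowed.*

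*Proof.* The first claim follows by embedding $Y$ in $Y^n$ as the diagonal. For the second, we may assume that $x$ and $y$ are distinct and lie outside $S$. Fix $s\in S$ and a list $(c_2,\dots,c_{n-1})$ with support $S$. Take indices modulo $n$. For bits $\sigma,\xi$, define $P_i(\sigma,\xi)\in Y^n$ as follows:

- coordinate $i$ is $x$ if $\xi=1$, and $s$ otherwise;
- coordinate $i-1$ is $y$ if $\sigma=0$, and $s$ otherwise;
- coordinate $i-h$ is $c_h$, for $2\le h\le n-1$.

In a tuple $(P_i(\sigma_i,\xi_i))_{i=1}^n$, every coordinate contains all of $S$. Coordinate $j$ contains both $x$ and $y$ exactly when $\xi_j=1$ and $\sigma_{j+1}=0$.

Let $\mathbf p^1$ be uniform on $P_1(0,1)$ and $P_1(1,0)$. For $i\ge2$, let $\mathbf p^i$ be uniform on $P_i(0,0)$ and $P_i(1,1)$. Let $\mathbf q$ be the point mass at $(s,\dots,s)$.

The conditions $\xi_j=\sigma_{j+1}$ form a cycle. After one $\mathbf p^i$ is deleted, the conditions that remain form a path. We satisfy them, with the correct marginals, by choosing one bit uniformly and propagating it. Each coordinate is then supported in $S\cup\{x\}$ or in $S\cup\{y\}$. So the $n$ faces that contain $\mathbf q$ are feasible for $Z^{(n)}$.

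It follows that $(\mathbf p^1,\dots,\mathbf p^n)$ is feasible. Its coupling contains a tuple with $\sigma_1=0$ and $\xi_1=1$. Since $\sigma_i=\xi_i$ for $i\ge2$, some $j$ has $\xi_j=1$ and $\sigma_{j+1}=0$. Coordinate $j$ shows that $S\cup\{x,y\}$ is allowed. ∎

**(a) implies (b).** Let $Y$ be the set of points in (5), and let $r$ be the larger of the two costs on its right side. Lemma 3, with $N=n$ and $k=n-1$, gives $r'\in[r,Kr]$ such that $Z_{r'}^{(n)}$ is closed.

Every set $\{z,v\}$ with $v\in Y$ is allowed. Lemma 6 with $S=\{z\}$ shows that every pair in $Y$ is allowed. Applying it with $S=T\setminus\{x,y\}$ shows, by induction on $|T|$, that every nonempty $T\subseteq Y$ with $|T|\le n$ is allowed. So $d\le Kr$ on $Y^n$, which gives (5).

**(b) implies (c).** Taking the infimum over $w_3,\dots,w_n$ in (5) gives

$$d(y,x_2,\dots,x_n)\le K\big(d(z,x_2,\dots,x_n)+\rho(y,z)\big).\tag{13}$$

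Start from the constant tuple at $x_1$ and change one entry at a time. This yields

$$\max_{i<j}\rho(x_i,x_j)\le d(x_1,\dots,x_n)\le K^{n-1}\sum_{i\ge2}\rho(x_1,x_i).$$

In particular, $\rho$ vanishes only on the diagonal. Taking the infimum over $x_3,\dots,x_n$ in (13) gives $\rho(y,x_2)\le K(\rho(z,x_2)+\rho(y,z))$. Now apply Lemma 2 to $\rho^{1/\beta}$, with $\beta=\log_2(2K)$.

**(c) implies (b).** Use $\Delta(y,x_i)^\beta\le2^{\beta-1}\big(\Delta(z,x_i)^\beta+\Delta(y,z)^\beta\big)$ for each $i$.

**(b) implies (d) and (e).** Inequality (5) passes to $d^{\oplus N}$ with the same $K$. For this cost and $i\ne j$, glue optimal couplings for $\mathcal W^{\setminus i}$ and $\mathcal W^{\setminus j}$ along $\mathbf q$. Take $X_i$ from the second coupling and the other entries from the first. By (5) and Minkowski's inequality,

$$\mathcal W\le K\big(\mathcal W^{\setminus i}+\mathcal W^{\setminus j}\big).$$

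Averaging over pairs gives the constant $n/(2K)$ of Remark 2. If $v$ is the second smallest of the $\mathcal W^{\setminus i}$, then $\mathcal W\le2Kv$. Hence

$$\sum_i(\mathcal W^{\setminus i})^\alpha\ge(n-1)v^\alpha\ge(n-1)(2K)^{-\alpha}\,\mathcal W^\alpha.$$

For small $\alpha$, the last coefficient exceeds $n-2\ge1$. This proves (e). Taking $N=1$ and point masses proves (d).

**(e) implies (a).** We have $\mathcal W^\alpha\le\sum_i(\mathcal W^{\setminus i})^\alpha\le n\big(\sum_i\mathcal W^{\setminus i}\big)^\alpha$.

**(d) implies (a).** Let $D$ be the cost on $\Omega^n$ given by the maximum of $d$ over the coordinates. Then $D^\alpha$ is an $(n,C)$-metric. By Theorem 1 with exponent $\ell/\alpha$, the function $(\mathcal W_D)^\alpha$ has a positive constant. By the estimate just used, so does $\mathcal W_D$. Finally, $D\le d^{\oplus n}\le nD$.

**Proof of (6).** Under any coupling, the $L^\ell$ norm of $\Delta(X_i,X_j)^\beta$ is at least $W_{\beta\ell}(\mathbf p^i,\mathbf p^j)^\beta$. This gives the lower bound. For the upper bound, use the star coupling, as in [6]: couple each $X_i$ optimally with $X_1$, and apply $\Delta(X_i,X_j)\le\Delta(X_i,X_1)+\Delta(X_1,X_j)$. ∎

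## Appendix F Proof of Theorem 5

We first show that

$$\rho(x,y)\le K\max\{\rho(x,z),\rho(z,y)\},\tag{14}$$

where $K$ depends only on $n$ and $C$. Let $x\ne y$, and let $r$ exceed the maximum. Choose a rotation $g$ of order $3$ with $gx=y$. For $i\in\mathbb Z_3$, put $x_i=g^ix$ and $z_i=g^{i+1}z$. Then $\rho(x_i,z_j)<r$ whenever $i\ne j$.

For each of these six pairs, choose a tuple of cost at most $r$ that contains it. Apply Lemma 3, with $N=1$ and $k=2$, to the union of their supports. We obtain a $2$-closed relation $Z_{r'}$ with $r'\le Kr$, in which the six pairs are allowed.

Let $\lambda_i=\frac12(\delta_{x_i}+\delta_{z_i})$. For $i\ne j$, matching $x_i$ with $z_j$ and $z_i$ with $x_j$ couples $\lambda_i$ and $\lambda_j$ on allowed pairs. Consider the list formed by the three distributions $\mathbf p^i=\frac56\lambda_i+\frac16\lambda_{i+1}$ and $n-2$ copies of $\mathbf q=\frac13\sum_i\lambda_i$.

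The face without $\mathbf p^i$ is feasible. Indeed, draw the mixture indices by the first coupling of Section 4, using one index for all copies of $\mathbf q$. At most two indices occur. Draw one point for each of them from the matching above, and give equal indices the same point.

Since three faces are feasible, so is a face that contains all three $\mathbf p^i$. The events $X_i=x_i$ have probability at least $5/12$ each, so two of them occur together. Some pair $\{x_i,x_j\}$ with $i\ne j$ is therefore allowed. By invariance, $\rho(x,y)=\rho(x_i,x_j)\le Kr$. This proves (14).

By invariance, $\rho(x,y)=\psi(|x-y|)$ for some function $\psi$. If $s\le2r$, there is a triangle with sides $s,r,r$, and (14) gives $\psi(s)\le K\psi(r)$. Put $\varphi(r)=\sup_{s\le r}\psi(s)$. Then $\psi\le\varphi\le K\psi$ and $\varphi(2r)\le K\varphi(r)$. Theorem 3 with $k=2$ now gives $d\asymp\varphi(\max_{i<j}|x_i-x_j|)$.

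Conversely, the diameter of the tuple on the left of (5) is at most twice the larger diameter on the right. So every cost of this form satisfies (5), and Theorem 4 and Remark 2 apply. ∎
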